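# Deterministic Strategyproof Peer Review with Polylogarithmic Error at Every Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** When authors serve as reviewers, they can raise their own papers by marking competitors down. The usual remedy ranks separate groups of papers and interleaves the results, which can misclassify a constant fraction of the papers. We show that almost all of this loss is avoidable, without randomization and without changing the reviewer assignment. For any conflict graph and assignment of bounded degree, and any way of scoring papers from their reviews, there is a deterministic rule that ranks all $n$ papers and lets no reviewer influence the position of a paper she is conflicted with. On every review profile and for every $k$, its top $k$ papers are the $k$ highest-scoring papers, up to $\mathrm{polylog}(n)$ exceptions. If the assignment has no mutual reviewing, an explicit polynomial-time rule makes $O(\log^3 n)$ exceptions. We also show that accuracy cannot be guaranteed for every individual paper: the feedback vertex number of the who-reviews-whom digraph is a lower bound on the worst displacement.

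## 1. Introduction

Large conferences draw their reviewers from their authors. The people who judge the submissions therefore compete with them, and experiments show that such competition distorts evaluations (Balietti et al., 2016). A review process is *strategyproof* if no reviewer can affect the final position of a paper with which she has a conflict.

Xu, Zhao, Shi, Zhang and Shah (2018) formulated this requirement for conferences, where papers have several authors, reviewers read few papers, and the output is a ranking of all submissions. Their Divide-and-Rank algorithm splits the conflict graph into two disconnected parts, lets each part review the other, and interleaves the two rankings in a fixed pattern.

This has three costs. The conflict graph must admit such a split. The assignment must respect it, which cost 11% of reviewer–paper similarity in their experiments. Finally, papers in different parts are never compared. Xu et al. bound the resulting displacement by $O(\sqrt{n\log n})$ when the true order is uniformly random, and observe that it is linear in the worst case. If the parts have equal size and one contains the better half of the papers, then half of the top $n/2$ positions go to the wrong papers.

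Are these the costs of strategyproofness, or only of partitioning? Our main result (Theorem 4.1) says that, asymptotically, they are costs of partitioning. The organizers may keep their assignment and their scoring method, and the conflict graph may be connected. A deterministic strategyproof rule then reproduces the score ranking with polylogarithmically many errors at every cutoff, on every profile.

For one cutoff announced in advance, this is easy. Accept each paper according to its rank among the papers that its authors did not review, and use a few papers set aside beforehand to correct the total. The difficulty is to serve all cutoffs with one permutation. Each paper must find its position from its own incomplete view of the scores, and these $n$ views must never produce a collision or a gap. We do this with a sorting network that exchanges two papers only if neither paper's authors can affect the exchange.

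Theorem 4.3 gives an efficient version when there is no mutual reviewing. Theorem 5.1 shows that a few large displacements are unavoidable.

## 2. Related Work

Strategyproof peer selection and the partitioning method originate with Alon et al. (2011) and Holzman and Moulin (2013). Olckers and Walsh (2022) survey the area. Kurokawa et al. (2015) and Aziz et al. (2019) give randomized mechanisms that select a set of papers from sparse reviews. Cembrano, Griesbach and Stahlberg (2023) deterministically select at most $k$ agents with a guarantee on total score. All of these fix the number of winners in advance.

For full rankings, Kahng et al. (2018) emulate a given aggregation rule with high probability. We adopt their viewpoint of emulation, but their mechanisms are randomized and each agent has a stake in only one position. Cembrano, Fischer and Klimm (2023) construct deterministic impartial rankings that satisfy axioms such as weak unanimity, rather than quantitative error bounds.

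The closest work is that of Xu et al. (2018) and Dhull et al. (2022). The latter show that with one-to-one authorship any assignment can be retained by using more parts. The parts are still ranked separately, so the worst-case error remains linear. We know of no earlier deterministic strategyproof ranking rule with sublinear worst-case error on general bounded-degree assignments.

Our network follows the pattern of Shellsort (Shell, 1959) and uses odd–even transposition sort and the zero–one principle (Knuth, 1998, Section 5.3.4). Its rounding scheme was suggested by the reversal of one list in Batcher's (1968) bitonic merge. Our negative result uses a parity argument, as does the impossibility theorem of Alon et al. (2011).

## 3. Problem Setting

There are $n\ge2$ papers. A bipartite *conflict graph* joins reviewers to the papers with which they have a conflict, and a bipartite *review graph* joins them to the papers they review. Both graphs are given, and nobody reviews a paper with which she has a conflict.

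Reports may be ratings, rankings or anything else. Each paper has a real *score*, an arbitrary function of the reports of its reviewers. Sorting by decreasing score, with a fixed tie-breaking order, gives the *benchmark order* $\sigma$. A *rule* maps each profile of reports to a bijection from the papers to the positions $[n]$.

The *dependency digraph* $H$ has an arc $p\to q$ if some reviewer conflicted with $p$ reviews $q$. It has no loops. We write $N(p)$ for the out-neighbors of $p$, and $N(S)=\bigcup_{p\in S}N(p)$. Let $\Delta\ge1$ bound the number of neighbors of any paper, counting both directions. For example, if reviewers read at most $\mu$ papers, papers receive $\lambda$ reviews, and the conflict graph has maximum degree $a$, then we may take $\Delta=a(\mu+\lambda)$.

### 3.1 Strategyproofness

**Definition 3.1** (Xu et al., 2018). A rule is *strategyproof* if changing one reviewer's report never changes the position of a paper with which she has a conflict.

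Two orders of the papers *coincide outside* a set $W$ if they induce the same order on the complement of $W$. Their *distance* is the least size of such a set. A reviewer conflicted with $p$ can change only the scores in $N(p)$. Hence a rule that uses only $\sigma$ is strategyproof if

$$\text{the position of each paper }p\text{ is the same at any two orders that coincide outside }N(p).\tag{1}$$

### 3.2 Efficiency (cutoff error)

**Definition 3.2.** The *error at cutoff $k$* is the number of papers that the rule places in the top $k$ although they are not in the top $k$ of $\sigma$. The *cutoff error* of a rule is the maximum of this number over all $k$ and all profiles.

## 4. Positive Theoretical Results and Algorithm

### 4.1 The Label-and-Swap Algorithm

**Classes and tokens.** Color the papers greedily with at most $\chi=\Delta^2+1$ colors, so that two papers of the same color are not adjacent in $H$ and have no common neighbor. Call the color classes simply *classes*. Set
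$$L=\lceil\log_2 n\rceil,\qquad w=6(\chi+1),\qquad T=4wL.$$

The *tokens* are the integers $1,\dots,n$. A class $c$ with $n_c$ papers owns an interval of $n_c$ tokens. The *index* of a token is its rank in that interval. The index of a paper is its rank within its class under $\sigma$. Let $r(x)$ be the position in $\sigma$ of the paper with the same class and index as token $x$. Then $r$ is a permutation of $[n]$ that increases on each class.

**Keys.** For a power of two $h$, let $\mathrm{key}_h(x)$ be the least integer that is at least $r(x)$ and congruent to $-x$ modulo $h$. The *$h$-order* sorts tokens lexicographically by $(\mathrm{key}_h(x),x)$.

**The network.** Token $x$ starts at position $x$. There are $L$ phases, $h=2^{L-1},\dots,2,1$. An *$h$-column* is a residue class of positions modulo $h$.

Phase $h$ makes two passes over each $h$-column. The first cuts the column into blocks after its entries number $2w,4w,6w,\dots$. The second cuts it after entries $w,3w,5w,\dots$. Each pass applies $2w$ rounds of odd–even transposition sort to each block. There are thus $T$ rounds of disjoint comparators, and a comparator of phase $h$ joins two positions at distance $h$.

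The *inputs* of a comparator are the ordered pair of tokens on its positions just before it acts. In the *ideal run*, a comparator of phase $h$ exchanges its inputs whenever they are inverted in the $h$-order.

**Holders and moves.** A *holder map* matches the tokens of each class with the papers of that class, using only the order of that class. If $p$ holds $x$ at $\sigma$, an *$x$-move* replaces $\sigma$ by any order that coincides with it outside $N(p)$. This leaves the order of $p$'s class unchanged, so $p$ still holds $x$ and the move can be reversed.

For a set $Z$ of tokens, a *$Z$-move* is an $x$-move with $x\in Z$. Reachability by $Z$-moves is an equivalence relation on orders.

> **Algorithm 1: Label-and-Swap**
>
> 1. Let $b=O(\Delta^{14}L^9)$ be the parameter of Lemma 6.4. Put the papers of all classes smaller than $b$ in fixed positions at the bottom. Define the tokens and the network on the remaining papers.
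> 2. Give tokens to papers by the holder map of Lemma 6.4.
> 3. Run the network. A comparator of phase $h$ with inputs $(x,x')$ exchanges them if and only if, at **every** order reachable from $\sigma$ by $\{x,x'\}$-moves, it has the same inputs $(x,x')$ and they are inverted in the $h$-order.
> 4. Give each paper the final position of its token.

Step 3 is defined by induction on the rounds, for all orders at once. We call it the *actual run*.

**Theorem 4.1.** *For every conflict graph, assignment and scoring method, Label-and-Swap is deterministic and strategyproof, and has cutoff error $O(\Delta^{24}\log^{12}n)$.*

**Corollary 4.2.** *On every profile, the average over papers of the distance between output position and benchmark position is $O(\Delta^{24}\log^{12}n)$.*

The corollary holds because the total displacement equals twice the sum of the errors at all cutoffs.

**Remark.** The theorem assumes nothing about how reviews are generated, so it transfers statistical guarantees. Whatever the true best $k$ papers are, the rule misses at most $O(\Delta^{24}\log^{12}n)$ more of them than the benchmark does. The bound is asymptotic and the exponents are not optimized. We do not claim that Algorithm 1 runs in polynomial time.

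**Assignments without mutual reviewing.** One restriction on the assignment gives an efficient rule with a better dependence on $n$.

**Theorem 4.3.** *If $H$ has no directed cycle of length two, there is an explicit deterministic strategyproof rule that is computable from the scores in polynomial time and has cutoff error $O_\Delta(\log^3 n)$.*

## 5. Negative Theoretical Results

A small cutoff error still allows a few papers to be placed far from their benchmark positions. This cannot be avoided. Let $\tau(H)$ be the least number of papers that meet every directed cycle of $H$.

**Theorem 5.1.** *Suppose reviewers rate each assigned paper $0$ or $1$, and scores are mean ratings.*

*(a) For every deterministic strategyproof rule, there is a profile on which the first-ranked paper has score zero while at least $\tau(H)$ papers have positive scores.*

*(b) The threshold is exact for selecting a single winner. There is a selection rule under which no reviewer affects whether a conflicted paper wins, and whose winner has positive score whenever more than $\tau(H)$ papers do.*

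For example, let single authors review one another in groups of $\lambda+1$. Then $\Delta=\lambda$ and $\tau(H)=\lambda n/(\lambda+1)$. The maximum displacement must be linear on some profile, although Corollary 4.2 keeps the average displacement polylogarithmic on all profiles.

## 6. Proofs

### 6.1 Proof of Theorem 4.1

Step 1 removes fewer than $\chi b$ papers. Their positions are constant, and their removal adds at most $\chi b$ to the error at any cutoff. In this proof, $n$ denotes the number of remaining papers, and all other parameters are unchanged.

**Strategyproofness.** Let $\sigma'$ arise from $\sigma$ by an $x$-move. We show by induction on the rounds that $x$ has the same position in the two actual runs.

Suppose $x$ enters the same comparator in both runs, and in one of them it is exchanged with $x'$. The condition of Step 3 then holds on an entire $\{x,x'\}$-equivalence class, which contains both orders. So the comparator has the same inputs in the other run and exchanges them there too. This completes the induction. Since an $x$-move preserves the holder of $x$, (1) follows.

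**Tools for the error bound.** Write $h(g)$ for the phase of a comparator $g$. Its *predecessors* are the latest earlier comparators on each of its two positions. Its *cone* consists of $g$ and its iterated predecessors. Since each phase has $4w$ rounds, we have two facts.

- **(F1)** In any run, a token moves at most $4wh$ during phase $h$, and at most $8wh$ from the start of phase $h$ onward. During phase $h$, the position of token $x$ is congruent to $x$ modulo $h$.
- **(F2)** If $g'$ is in the cone of $g$, then $h(g)$ divides $h(g')$. The positions of $g'$ lie in the $h(g)$-column of $g$, within $8w\,h(g')$ of each position of $g$.

We say that $g$ *fails* at an order if its outputs differ between the actual and ideal runs. If no predecessor fails, then its actual and ideal inputs are equal. Two orders *agree on $g$* if every $g'$ in the cone of $g$ has the same ideal inputs, with the same $h(g')$-keys, at both orders.

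Fix $\sigma$ and $k$. Call an $h$-column *bad* if it contains a comparator of phase $h$ that fails at $\sigma$ and has a position within $8wh$ of $k$. Put
$$A_h=\{x:|r(x)-k|\le21wh\}.$$

Let $\gamma_c(t)$ be the number of papers of class $c$ in the top $t$. A token $x$ of class $c$ and index $i$ is *$(h,m)$-critical* if some integer $t\in[0,n]$ satisfies
$$t\equiv-x\pmod h\qquad\text{and}\qquad|\gamma_c(t)-i|\le m.$$

Finally, a set $Z$ of tokens is *$m$-explosive* if $Z$-moves can lead from $\sigma$ to an order at distance more than $m$.

The next four lemmas are proved in Sections 6.1.1–6.1.4.

**Lemma 6.1.** *The ideal run ends with each token $x$ at position $r(x)$. Throughout phase $h$, it keeps $x$ within $5wh$ of $r(x)$.*

**Lemma 6.2.** *However the actual run decides its exchanges, if each phase has at most $M$ bad columns, then at most $(24w+1)LM$ tokens with $r(x)>k$ end in the top $k$.*

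**Lemma 6.3.** *Let $\sigma'$ be at distance at most $m$ from $\sigma$.*

*(a) If the two orders disagree on $g$, then at $\sigma$ some $g^*$ in the cone of $g$ has an $(h(g^*),m)$-critical ideal input.*

*(b) A token that is $(h,m')$-critical at $\sigma'$ is $(h,m+m')$-critical at $\sigma$.*

*(c) The $(h,m)$-critical tokens in $A_h$ are covered by $85w\chi$ intervals of at most $2m+1$ integers each.*

**Lemma 6.4.** *There are integers $B$ and $b$ with $BL\le b=O(\Delta^{14}L^9)$, depending only on $\Delta$ and $L$, such that if all classes have at least $b$ papers, some holder map satisfies the following at every order.*

*(a) For each class and each $i$, at most $5b$ of its first $i$ tokens are held by papers of index greater than $i$.*

*(b) Let $m\in\{b,2b,4b,\dots\}$. Let $J$ be a union of $Q$ intervals, each consisting of at most $4m+1$ tokens of one class. Then $J$ contains at most $4BQ$ pairwise disjoint $m$-explosive sets of size at most $2T$.*

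Facts (F1) and (F2) and Lemma 6.1 imply a third fact.

- **(F3)** If $g$ makes an $h$-column bad, then each ideal input of each $g'$ in its cone belongs to $A_{h(g')}$ and has the residue of that column modulo $h$.

**Tracing a failure backward.** We claim the following. Suppose $\sigma'$ agrees with $\sigma$ on $g$, and $g$ fails at $\sigma'$. Then there are comparators $g=g_1,\dots,g_\ell$, each a predecessor of the previous one, and an order $\sigma^*$ such that:

- $\sigma^*$ disagrees with $\sigma$ on $g_\ell$;
- $\sigma^*$ is reachable from $\sigma'$ by $Z$-moves, where $Z$ is the set of ideal inputs of $g_1,\dots,g_\ell$ at $\sigma$.

We use induction on the round of $g$. If a predecessor fails at $\sigma'$, apply the induction hypothesis to it and prepend $g$.

Otherwise, the actual inputs of $g$ at $\sigma'$ are its ideal inputs $(x,x')$. The actual comparator exchanges only inverted inputs, so it must have refused an ideal exchange. Hence $\{x,x'\}$-moves reach an order $\sigma''$ at which either its actual inputs are not $(x,x')$, or these two tokens are not inverted.

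If $\sigma''$ disagrees with $\sigma$ on $g$, take $\ell=1$ and $\sigma^*=\sigma''$. If it agrees, then $(x,x')$ are still the ideal inputs and are still inverted. So the actual inputs differ from them, and a predecessor fails at $\sigma''$. Apply the induction hypothesis at $\sigma''$ and prepend $g$. This proves the claim.

**Counting bad columns.** Let $J_m$ be the set of tokens $z$ for which there are phases $h'$ and $h^*$ such that $z\in A_{h'}$ and $z$ is congruent modulo $h'$ to an $(h^*,m)$-critical token of $A_{h^*}$.

Within one class, $A_{h'}$ is an interval, and it splits into at most $43w$ stretches of at most $h'$ tokens. In one stretch, the tokens congruent to members of a given interval of at most $2m+1$ integers form at most two intervals, each of at most $2m+1$ tokens. By Lemma 6.3(c), $J_m$ is therefore covered by
$$Q=85\cdot86\,(w\chi L)^2$$
intervals, each consisting of at most $2m+1$ tokens of one class.

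Fix a phase $h$. For each bad $h$-column, apply the claim with $\sigma'=\sigma$ to a comparator that makes it bad. This gives a nonempty set $Z$ with $|Z|\le2T$ and an order $\sigma^*$. By (F3), the sets $Z$ from different columns are disjoint.

Let $m$ be the least element of $\{b,2b,4b,\dots\}$ that is at least the distance from $\sigma$ to $\sigma^*$. Lemma 6.3(a) gives a comparator $g^*$ in the cone of $g_\ell$ with an $(h(g^*),m)$-critical ideal input $x^*$. By (F3), $x^*\in A_{h(g^*)}$.

Now let $z$ be an ideal input of some $g_j$. Then $z\in A_{h(g_j)}$ by (F3). Since $g^*$ lies in the cone of $g_j$, (F1) and (F2) give $z\equiv x^*\pmod{h(g_j)}$. Thus $Z\subseteq J_m$.

At most $|J_b|\le(2b+1)Q$ columns have $m=b$. If $m>b$, then $Z$ is $(m/2)$-explosive. By Lemma 6.4(b), each such $m$ accounts for at most $4BQ$ columns, and there are at most $L$ such values. So each phase has $M=O(bQ)$ bad columns.

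**Conclusion.** The tokens with $r(x)\le k$ are the first $\gamma_c(k)$ tokens of each class $c$. By Lemma 6.4(a), all but $5\chi b$ of them are held by papers in the top $k$ of $\sigma$. Together with Lemma 6.2 and the papers removed in Step 1, this bounds the error at $k$ by
$$(24w+1)LM+6\chi b=O(\Delta^{24}L^{12}).\qquad\blacksquare$$

#### 6.1.1 Proof of Lemma 6.1

Let $\pi_h$ place the tokens of each residue class modulo $h$ on the corresponding $h$-column, sorted in the $h$-order. Then $\pi_{2^L}$ is the starting arrangement and $\pi_1=r$.

For $0\le t\le n$, the set $\{x:r(x)\le t\}$ has size $t$ and is a union of at most $\chi$ intervals. It therefore contains between $t/h-\chi$ and $t/h+\chi$ tokens of each residue.

Suppose $x$ is $j$th in its column under $\pi_h$. Since $r\le\mathrm{key}_h<r+h$, every token $y$ of that column with $r(y)\le r(x)-h$ precedes $x$, and none with $r(y)>r(x)+h$ does. Hence
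$$r(x)/h-\chi\le j\le r(x)/h+\chi+1.$$
As $(j-1)h<\pi_h(x)\le jh$, we get
$$|\pi_h(x)-r(x)|\le(\chi+1)h=wh/6.\tag{2}$$

Assume that phase $h$ starts from $\pi_{2h}$. By (2), each token is at most $w/2$ entries of its $h$-column away from its place under $\pi_h$.

Fix a column and an integer $s$. Label the $s$ first tokens in the $h$-order with $0$ and the others with $1$. There is a window of at most $w$ consecutive entries with only zeros before it and only ones after it. Sorting blocks preserves this property. The window lies inside a single block of one of the two passes, and $2w$ rounds of odd–even transposition sort any block. So the labels are sorted after the phase.

This holds for every $s$, so the phase ends at $\pi_h$. The bound $5wh$ follows from (2) and (F1). ∎

#### 6.1.2 Proof of Lemma 6.2

Suppose $r(x)>k$ and $x$ ends in the top $k$. By Lemma 6.1, its actual and ideal paths differ. So some comparator with ideal input $x$ fails. Let $g$ be the first, and let $h=h(g)$.

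Token $x$ enters $g$ at the same position $y$ in both runs. By (F1), its final positions in the two runs are within $8wh$ of $y$. Since $k$ lies between them, $|y-k|\le8wh$. Thus the column of $g$ is bad.

Charge $x$ to this phase and column. At the start of the phase, the ideal position of $x$ was in this column and within $12wh$ of $k$. There are at most $24w+1$ such positions. ∎

#### 6.1.3 Proof of Lemma 6.3

Repositioning one paper changes any top-$t$ set by at most one exchange. So each $\gamma_c(t)$ differs by at most $m$ between $\sigma$ and $\sigma'$. This gives (b).

For (a), take an earliest $g^*$ in the cone at which the ideal inputs or their keys differ. Its predecessors behave identically at both orders, so its inputs are the same. Therefore some input $x$, of class $c$ and index $i$, has different $h(g^*)$-keys. Let $t$ be the smaller key. Then $t\equiv-x$ modulo $h(g^*)$, and $r(x)\le t$ holds at exactly one of the two orders. This inequality is equivalent to $i\le\gamma_c(t)$, so $|\gamma_c(t)-i|\le m$ at $\sigma$.

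For (c), fix a class $c$. For each critical token $x\in A_h$ of this class, choose a witness $t$ with $|t-r(x)|\le h$. This is possible because moving $t$ toward $r(x)$ in steps of $h$, while staying on the same side, does not increase $|\gamma_c(t)-i|$.

The tokens $x$ range over an interval of length at most $42wh$, and the witnesses over one of length at most $42wh+2h$. Each sum $x+t$ is a multiple of $h$, so it takes at most $84w+3\le85w$ values.

Suppose $x+t=x'+t'$ with $x\ge x'$, and let $i,i'$ be the indices. Then $t\le t'$, and
$$i\le\gamma_c(t)+m\le\gamma_c(t')+m\le i'+2m.$$
So the tokens with a given sum lie in an interval of at most $2m+1$ integers. ∎

#### 6.1.4 Proof of Lemma 6.4

A move by one holder can replace the holder of another token, whose move can replace the first holder, and so on. To stop these chain reactions, we allow each token to be held only by papers on a sparse list. Set
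$$D=2T,\qquad\Gamma=(D+3)L,\qquad\eta=\frac1{28\Delta^2\Gamma D},$$
$$B=\frac{128DL}{\eta},\qquad E=3BL,\qquad\kappa=4E,\qquad b=\frac{4\kappa}{\eta}.$$
Then $BL\le b=O(\Delta^{14}L^9)$.

**Cells.** For $j\ge0$, cut the index set $[n_c]$ of each class after every positive multiple of $2^jb$ that is at most $n_c-2^jb$. The pieces are the *level-$j$ cells*. They have the following properties.

- A level-$j$ cell has size less than $2^{j+1}b$. It has size at least $2^jb$ unless it is the whole class. In particular, every cell has size at least $b$.
- A level-$(j+1)$ cell is a union of at most three level-$j$ cells.
- The level-$L$ cell is the whole class.

A token or paper lies in a cell if its index does.

**Lists.** Each token $x$ receives a fixed list $S_x$ of papers of its class. Write $S_Z=\bigcup_{z\in Z}S_z$. Let $x\in Z$ with $|Z|\le D$, and let $X$ be a set of papers of the class of $x$. Call $(x,Z)$ *typical for $X$* if
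$$|S_x\cap X|\le2\eta|X|\qquad\text{and}\qquad|(S_x\cap X)\setminus N(S_Z)|\ge\eta|X|/4.$$

We claim that the lists can be chosen so that the following hold.

- **(L1)** For every $X$ within one class with $|X|\ge B$, there are no $B$ pairs $(x,Z)$ that are atypical for $X$ and have pairwise disjoint sets $Z$.
- **(L2)** Every list has at least $\kappa$ papers. Every paper is on the lists of at least $2\kappa$ tokens of each level-$0$ cell of its class.
- **(L3)** If $|Z|\le D$, every weakly connected component of $H[S_Z]$ has fewer than $\Gamma$ papers.

Put each paper on each list of its class independently with probability $\eta$. We use Chernoff bounds and the inequality $n\le e^L$.

For (L1), a paper of $X$ belongs to $S_x\setminus N(S_Z)$ with probability at least $\eta(1-\Delta D\eta)\ge\eta/2$. These events are independent, because papers of one class have disjoint closed neighborhoods. With $s=|X|$, a pair is thus atypical with probability at most
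$$e^{-\eta s/3}+e^{-\eta s/16}\le e^{-\eta s/32}.$$
Pairs with disjoint sets $Z$ use disjoint coins. There are at most $n^s$ choices of $X$ and $n^{DB}$ choices of the pairs. So (L1) fails with probability at most
$$\sum_{s\ge B}\exp\left(sL+DBL-\frac{B\eta s}{32}\right)\le\sum_{s\ge B}e^{-2DLs}<\frac14.$$

For (L2), each count has mean at least $\eta b=4\kappa$. The failure probability is at most $2n^2e^{-\kappa/2}<1/4$.

For (L3), there are at most $n\Delta^{2\Gamma}$ connected sets of size $\Gamma$, since each is traced by a walk around a spanning tree. The failure probability is at most $n^{D+1}(\Delta^2D\eta)^\Gamma\le e^{-2L}<1/4$.

Hence suitable lists exist. We fix them once, independently of the reports.

**The holder map.** Given the order of a class, define the *level* of a token $x$ as the least $j$ such that its level-$j$ cell contains at least $\kappa$ papers of $S_x$. Call that cell its *home*. By (L2), the level is at most $L$.

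Since $\kappa=\eta b/4$, (L1) with singleton sets $Z$ shows that a level-$j$ cell contains fewer than $B$ tokens of level greater than $j$. So a level-$j$ cell with $j\ge1$ contains fewer than $3B$ tokens of level $j$. Consequently,

$$\text{each index lies in the homes of fewer than }E\text{ tokens of positive level.}\tag{3}$$

We match in two stages, resolving all choices by a fixed convention.

*Stage 1.* Process the tokens of positive level in decreasing order of level. Each takes an unused paper that is on its list and in its home. Any earlier token that took a paper from this home has a home containing it. By (3), fewer than $E<\kappa$ of the candidates have been taken, so the choice is possible. Also by (3), each level-$0$ cell loses fewer than $E$ papers, and fewer than $E$ matched pairs straddle any cut of $[n_c]$.

*Stage 2.* Group the remaining tokens by level-$0$ cell. Cut the remaining papers, in order, into consecutive groups of the same sizes.

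Before any cell boundary, the numbers of remaining tokens and remaining papers differ by less than $E$. Each cell retains more than $b-E\ge E$ papers. So the paper group of a cell $C$ lies in $C$ and its adjacent cells, and contains all but at most $3E$ papers of $C$.

Join each token of a group to the papers of its group that are on its list. Tokens have degree at least $\kappa-3E\ge B$. By (L2), papers have degree at least $2\kappa-B\ge B$. By (L1), there is an edge between any $B$ tokens and any $B$ papers.

Suppose a set $U$ of tokens violates Hall's condition. Then $|U|>B$. Some paper has no neighbor in $U$, so at least $B$ tokens lie outside $U$. The two sides have equal size, so more than $B$ papers have no neighbor in $U$. This is a contradiction. Each group therefore has a perfect matching, which completes the holder map.

**Proof of (a).** Consider tokens of index at most $i$ with holders of index greater than $i$. Fewer than $E$ were matched in Stage 1. Those matched in Stage 2 lie in the level-$0$ cell containing $i$ or in the preceding cell. The total is at most $E+4b\le5b$.

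The construction also gives the following.

$$\text{A token of level at most }j\text{ has a holder on its list, with index within }2b\text{ of its level-}j\text{ cell.}\tag{4}$$

**Proof of (b).** Fix $\sigma$, and choose $j$ with $2^jb=4m$. For a level-$j$ cell $C$, define two sets of papers of its class by their indices at $\sigma$.

- $X_1(C)$ consists of the papers more than $m$ away from every index in $[n_c]\setminus C$.
- $X_2(C)$ consists of the papers within $3m$ of $C$.

Both sets have size at least $b$, and $|X_2(C)|\le14m$. Write $C_x$ for the level-$j$ cell of token $x$.

Let $|Z|\le D$. Suppose that for every $x\in Z$, the pair $(x,Z)$ is typical for both $X_1(C_x)$ and $X_2(C_x)$. We show that $Z$ is not $m$-explosive.

Let $Y$ be the union of the components of $H[S_Z]$ that meet $\bigcup_{x\in Z}\bigl(S_x\cap X_2(C_x)\bigr)$, and put $W=N(Y)$. By typicality and (L3),
$$|W|\le\Delta\,\Gamma\cdot D\cdot28\eta m\le m.$$
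It suffices to show that the set of orders coinciding with $\sigma$ outside $W$ is closed under $Z$-moves.

Take such an order $\sigma'$ and a token $x\in Z$. The index of each paper outside $W$ differs by at most $m$ between $\sigma$ and $\sigma'$. At least $\kappa$ papers of $S_x\cap X_1(C_x)$ lie outside $N(S_Z)$, which contains $W$. These papers are still in $C_x$ at $\sigma'$, so $x$ has level at most $j$ there. By (4), its holder $p$ at $\sigma'$ belongs to $S_x$ and has index within $2b\le2m$ of $C_x$.

- If $p\notin W$, then $p\in X_2(C_x)$, and so $p\in Y$.
- If $p\in W$, then $p$ is a paper of $S_Z$ adjacent to $Y$, and again $p\in Y$.

In both cases $N(p)\subseteq W$, which proves closure.

Hence every $m$-explosive $Z\subseteq J$ of size at most $D$ contains a token $x$ such that $(x,Z)$ is atypical for $X_1(C_x)$ or $X_2(C_x)$. The set $J$ meets at most $2Q$ level-$j$ cells, which give at most $4Q$ sets $X$. By (L1), each accounts for fewer than $B$ pairwise disjoint sets $Z$. ∎

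### 6.2 Proof of Theorem 4.3

**One-way classes.** Refine the coloring of Section 4.1 by also recording, for each paper $p$, the set of colors that appear in $N(p)$. Between any two refined classes, all arcs point the same way. Indeed, suppose $p\to q$ and some arc runs from the class of $q$ to the class of $p$. Then $q$ has an out-neighbor of $p$'s color. Papers of one color share no neighbor, so this out-neighbor is $p$, and we have a cycle of length two.

Let $\chi$ now be the number of nonempty refined classes, and define $w$ and $T$ accordingly. We have $\chi\le n$ and $\chi=O_\Delta(1)$. Remove no papers, and let each token be held by the paper of the same class and index. Lemmas 6.1–6.3 and (F1)–(F3) still hold.

**Common views.** Take tokens $x$ and $x'$ in classes $V$ and $V'$, possibly equal. Name them by a fixed convention so that no arc runs from $V'$ to $V$. Let $p$ hold $x$, and let $K$ be the set of papers that can hold $x'$ after an $x$-move. Since $N(p)$ contains at most one paper of $V'$, we have $|K|\le3$. Moreover, $K$ is determined by $p$ and the order of $V'\setminus N(p)$.

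The *view* of the pair is the order obtained by moving $N(p)\cup N(K)$ to the bottom, in a fixed order. It is within distance $\delta=4\Delta$ of $\sigma$. Neither an $x$-move nor an $x'$-move changes $p$ or $K$, and each repositions only papers in $N(p)\cup N(K)$. So neither move changes the view.

**The rule.** Call $g$ *$m$-clear* at an order if no $g'$ in its cone has an $(h(g'),m)$-critical ideal input there. Lemma 6.3(a) and (b) give the following.

> (∗) If $g$ is $m$-clear at an order and $m\ge\delta$, then every order within distance $\delta$ agrees with it on $g$, and $g$ is $(m-\delta)$-clear there.

Let a comparator $g$ in round $t$ have actual inputs $(x,x')$. It exchanges them if and only if, at their view, $g$ is $2\delta t$-clear, has ideal inputs $(x,x')$, and exchanges them in the ideal run. Each test takes polynomial time.

A comparator in round $t$ that is $(2\delta t+\delta)$-clear does not fail. By induction, its predecessors do not fail, so it has the ideal inputs. By (∗), it then makes the ideal decision.

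**Strategyproofness.** Suppose $g$, in round $t$, exchanges $(x,x')$ at $\sigma$. Let $\sigma'$ result from a move of either token. The view is unchanged. By (∗), at $\sigma'$ the comparator $g$ has ideal inputs $(x,x')$ and is $(2\delta t-\delta)$-clear. Its predecessors therefore do not fail at $\sigma'$. So it has actual inputs $(x,x')$ and exchanges them. Induction on the rounds gives (1), as in Section 6.1.

**Error.** A failing comparator is not $3\delta T$-clear. By (F3), each bad column thus has the residue of an $(h^*,3\delta T)$-critical token of $A_{h^*}$, for some phase $h^*$. By Lemma 6.3(c), each phase has at most
$$85w\chi L\,(6\delta T+1)=O_\Delta(L^2)$$
bad columns. Lemma 6.2 gives cutoff error $O_\Delta(L^3)$. ∎

### 6.3 Proof of Theorem 5.1

(a) If $H$ is acyclic, take the all-zero profile. Otherwise, for each arc $p\to q$, fix a reviewer who is conflicted with $p$ and reviews $q$.

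A *marking* chooses a nonempty set $M_C$ of vertices on every directed cycle $C$ of $H$. The number of markings is $\prod_C(2^{|C|}-1)$, which is odd.

Each marking defines a profile. For every cycle $C$ and every $q\in M_C$, the reviewer fixed for the arc of $C$ entering $q$ gives $q$ the rating $1$. All other ratings are $0$. The papers of positive score are exactly those in $\bigcup_C M_C$. They meet every cycle, so there are at least $\tau(H)$ of them.

Suppose that for every marking the first-ranked paper $p$ has positive score. Fix an ordering of the cycles. Given a marking, take the first $C$ with $p\in M_C$, and toggle the membership in $M_C$ of the successor of $p$ on $C$.

The result is a different marking, since $M_C$ still contains $p$. At most one report changes, and it belongs to a reviewer conflicted with $p$. So $p$ is still ranked first, and $C$ is still the first cycle whose marked set contains $p$. The operation is therefore an involution without fixed points on a set of odd size, a contradiction.

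(b) Delete $\tau(H)$ papers that meet all cycles, and order the rest so that all arcs point forward. Select the first paper of positive score, or the last paper if there is none. Whether $p$ wins depends only on the scores of $p$ and of earlier papers, and none of these lies in $N(p)$. If more than $\tau(H)$ papers have positive score, one of them was not deleted, so the winner has positive score. ∎

## 7. Discussion

On bounded-degree instances, exact strategyproofness requires no disconnected conflict graph, no restricted assignment and no randomness. Its worst-case cost is polylogarithmically many papers at each cutoff. It cannot protect every paper from a large displacement, and cycles in the dependency digraph are an obstruction.

Our rules show what is possible asymptotically. Their bounds are too large to be informative at present conference sizes, and we do not claim that they are monotone or group unanimous. Three questions remain.

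- Must the cutoff error grow with $n$ when $\Delta$ is fixed?
- Can polylogarithmic error be achieved in polynomial time in the presence of mutual reviewing?
- If $H$ is acyclic and has bounded degree, can every paper be placed within polylogarithmic distance of its benchmark position?
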